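# The intermixed iteration when one of the two minimization problems has no solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intermixed iteration treats two smooth constrained convex minimization problems at once, anchoring each gradient-projection sequence at a Lipschitz image of the other. We determine when the first sequence still minimizes its objective if the second problem has no solution. Let $\Delta(t)$ be the drop in the minimum of the second objective over feasible points of norm at most $t$ when $t$ is doubled. The first sequence is minimizing for every objective bounded below, and all couplings whose Lipschitz constants have product less than one, if and only if $\Delta(t)=o(t)$ in dimension one, $\Delta(t)=O(1)$ in every higher finite dimension, and $\Delta(t)=o(1)$ in infinite dimensions. We assume that the weights $\alpha_n$ decrease to zero with $1/\alpha_{n+1}-1/\alpha_n$ bounded, that the relaxation parameters and steps stay away from zero, and that the steps are at most $2/L$ and have bounded variation. When $1/\alpha_{n+1}-1/\alpha_n\to0$ and the coupling is one-way, we also find the exact worst-case error in infinite dimensions. We apply the results to split feasibility problems that need not be consistent.

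**MSC:** 47H09; 47J25; 90C25

**Keywords:** Intermixed iteration; Constrained convex minimization problem; Minimizing sequence; Split feasibility problem

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\varphi:H\to\mathbb R$ be convex with $L$-Lipschitz gradient. We study the problem

$$\text{minimize }\{\varphi(x):x\in C\}.\tag{1}$$

We call (1) *solvable* if its infimum is attained. A sequence $\{x_n\}\subset C$ is *minimizing* if $\varphi(x_n)\to\inf_C\varphi$.

The gradient-projection algorithm iterates $P_C(I-\lambda\nabla\varphi)$. In 2011, Xu [1] analysed it through the decomposition

$$P_C(I-\lambda\nabla\varphi)=sI+(1-s)T,\qquad s=\frac{2-\lambda L}{4},\tag{2}$$

in which $T$ is nonexpansive for $0<\lambda\le 2/L$. Ceng et al. [2] built strongly convergent schemes on $T$.

In 2015, Yao et al. [3] proposed the intermixed algorithm, in which two sequences seek fixed points of two mappings and each supplies the anchor of the other. In 2019, Saechou and Kangtunyakarn [4] applied this idea to two problems $(H_i,C_i,\varphi_i)$ of the form (1). We state their algorithm with possibly different spaces.

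**Algorithm 1** Let $f:H_2\to H_1$, $g:H_1\to H_2$, $x_1\in C_1$ and $y_1\in C_2$. Let $T_n^i$ be given by (2) for the $i$th problem with step $\lambda_n^i$, and put

$$\begin{cases}x_{n+1}=(1-\mu_n)x_n+\mu_nP_{C_1}\big(\alpha_nf(y_n)+(1-\alpha_n)T_n^1x_n\big),\\ y_{n+1}=(1-\mu_n)y_n+\mu_nP_{C_2}\big(\alpha_ng(x_n)+(1-\alpha_n)T_n^2y_n\big).\end{cases}\tag{3}$$

In [4] the spaces and constraint sets coincide, $f$ and $g$ are contractions, and the conditions on the parameters include

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{4}$$

The conclusion there is strong convergence of both sequences, provided that both problems are solvable.

For a single sequence, much is known without solvability. Güler [5] showed that the proximal point method remains minimizing. Bauschke et al. [6] studied this property for the proximal gradient method and its acceleration. Park and Ryu [7] described Halpern's iteration for mappings without fixed points.

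With two intermixed sequences a new difficulty appears. If the second problem is unsolvable, $y_n$ may run off to infinity, and the term $\alpha_nf(y_n)$ may then keep $x_n$ away from its own solutions. To our knowledge, the following question has not been considered.

*If the second problem has no solution, is $\{x_n\}$ still minimizing for the first?*

Dividing $\varphi_i$ by $L_i$ and multiplying $\lambda_n^i$ by $L_i$ leaves (3) unchanged, so **we take $L_1=L_2=1$ throughout**. We assume that $f$ is $a$-Lipschitz and $g$ is $b$-Lipschitz, with $a,b>0$ and $ab<1$. We also assume that, for some $K\ge1$ and $\theta\in(0,1]$,

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $K_n:=1/\alpha_{n+1}-1/\alpha_n\in[0,K]$;
- **(C2)** $\theta\le\mu_n\le1$;
- **(C3)** $\theta\le\lambda_n^i\le2$ and $\sum_n|\lambda_{n+1}^i-\lambda_n^i|<\infty$ for $i=1,2$.

These conditions allow $\alpha_n=cn^{-p}$ with $0<c<1$ and $0<p\le1$, and they hold for the parameters of the numerical example in [4]. Condition (C1) is stronger than (4), and Remark 2 shows that (4) would not suffice.

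For problem (1) and $t\ge\operatorname{dist}(0,C)$, define

$$m(t)=\inf\{\varphi(x):x\in C,\ \|x\|\le t\},\qquad\Delta(t)=m(t)-m(2t).\tag{5}$$

Our main result is that, under the assumptions above, $\{x_n\}$ is minimizing for all couplings and all first problems in $H_1$ that are bounded below exactly when the second problem satisfies the following condition as $t\to\infty$.

| $\dim H_1$ | Condition |
|---|---|
| $1$ | $\Delta_2(t)=o(t)$ |
| finite and at least $2$ | $\Delta_2(t)=O(1)$ |
| infinite | $\Delta_2(t)=o(1)$ |

Thus a second objective that is bounded below never does harm, while $-\log y$ is harmless in every finite dimension and harmful in $\ell^2$. When $K_n\to0$ and $g=0$, we compute the exact size of this harm.

Two devices in the proofs are borrowed. Comparison with the Tikhonov curve is classical, see Attouch and Cominetti [8]. The use of a moving comparison point to control a last iterate comes from the analysis of subgradient methods [9, 10].

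## 2 Preliminaries

In this section we consider one problem (1) with $L=1$. Let $F$ be the sum of $\varphi$ and the indicator function of $C$, so that $\partial F=\nabla\varphi+N_C$. For $\lambda\in(0,2]$ put

$$G_\lambda=P_C(I-\lambda\nabla\varphi),\quad d_\lambda=G_\lambda-I,\quad\rho_\lambda=\frac4{2+\lambda},\quad h_\lambda=\lambda\rho_\lambda.$$

The mapping in (2) is $T_\lambda=I+\rho_\lambda d_\lambda$. Note that $1\le\rho_\lambda<2$ and $\lambda\le h_\lambda\le2$.

**Lemma 1** ([1], [11, Theorem 18.15]) *The mapping $T_\lambda$ is nonexpansive, and for all $x,z\in H$,*

$$\tfrac12\|\nabla\varphi(x)-\nabla\varphi(z)\|^2\le\varphi(x)-\varphi(z)-\langle\nabla\varphi(z),x-z\rangle\le\tfrac12\|x-z\|^2.\tag{6}$$

Comparison with one fixed element of $C$ shows that $\|T_\lambda x\|-\|x\|$ is bounded above, uniformly in $x$ and $\lambda$.

**Lemma 2** *Let nonnegative sequences satisfy $s_{n+1}\le(1-\gamma_n+u_n)s_n+\gamma_n\sigma_n+w_n$, where $\gamma_n\le1$, $\sum\gamma_n=\infty$, $\sum(u_n+w_n)<\infty$, and $\{\sigma_n\}$ is bounded. Then $\limsup s_n\le\limsup\sigma_n$.*

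*Proof* Take $\sigma>\limsup\sigma_n$ and $t_n=(s_n-\sigma)_+$. For large $n$ we have $t_{n+1}\le(1-\gamma_n+u_n)t_n+\sigma u_n+w_n$. Hence $\{t_n\}$ is bounded, and $t_{n+1}\le(1-\gamma_n)t_n+w_n'$ with $\sum w_n'<\infty$. By [12, Lemma 2.5], $t_n\to0$. □

**Lemma 3** *Let $x,z\in C$, $\lambda,\lambda'\in[\theta,2]$ and $d=d_\lambda(x)$. Then:*

(a) $\lambda(\varphi(G_\lambda x)-\varphi(z))\le\langle d,z-x\rangle$;

(b) *$\|d\|\le\lambda\|s\|$ for every $s\in\partial F(x)$, and some $s\in\partial F(G_\lambda x)$ satisfies $\|s\|\le(1+1/\theta)\|d\|$;*

(c) $\|T_\lambda x-T_{\lambda'}x\|\le(1+2/\theta)|\lambda-\lambda'|\,\|d\|$;

(d) $\|d\|\le\|P_CT_\lambda x-x\|$.

*Proof* Put $\bar x=G_\lambda x$ and $\nu=-d-\lambda\nabla\varphi(x)\in N_C(\bar x)$.

(a) By (6) and convexity, $\varphi(\bar x)-\varphi(z)\le\langle\nabla\varphi(x),\bar x-z\rangle+\frac12\|d\|^2$. Since $\langle\nu,z-\bar x\rangle\le0$, we have $\lambda\langle\nabla\varphi(x),\bar x-z\rangle\le\langle d,z-x\rangle-\|d\|^2$. Combine these and use $\lambda\le2$.

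(b) The first claim follows from $x=P_C(x-\lambda\nabla\varphi(x)+\lambda s)$. For the second, take $s=\nabla\varphi(\bar x)+\nu/\lambda$.

(c) We have
$$\bar x=P_C\big(\bar x+(\lambda'/\lambda)\nu\big)=P_C\big(x-\lambda'\nabla\varphi(x)+(1-\lambda'/\lambda)d\big).$$
So $\|d-d_{\lambda'}(x)\|\le|\lambda-\lambda'|\|d\|/\theta$. Also $|\rho_\lambda-\rho_{\lambda'}|\le|\lambda-\lambda'|$ and $\rho_{\lambda'}<2$.

(d) Let $e=P_CT_\lambda x-x$. Since $x+d\in C$, we have $\langle\rho_\lambda d-e,d-e\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|e\|-\|d\|)(\|e\|-\rho_\lambda\|d\|)\le0$. □

For $\varepsilon>0$, let $p_\varepsilon$ minimize $\varphi+\frac\varepsilon2\|\cdot\|^2$ over $C$, so that $-\varepsilon p_\varepsilon\in\partial F(p_\varepsilon)$. Put $R(\varepsilon)=\|p_\varepsilon\|$. It is classical that $R$ is nonincreasing, and that it is bounded exactly when (1) is solvable.

**Lemma 4**

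(a) *If $s\in\partial F(x)$, then $\|p_\varepsilon-x\|\le\|s+\varepsilon x\|/\varepsilon$. Moreover, $R$ is continuous and $\varepsilon R(\varepsilon)$ is nondecreasing.*

(b) $\varphi(p_\varepsilon)=m(R(\varepsilon))$.

(c) *As $t\to\infty$ and $\varepsilon\to0$,*
$$\begin{aligned}\Delta(t)=o(t)&\iff\varepsilon R(\varepsilon)=o(1),\\ \Delta(t)=O(1)&\iff\varepsilon R(\varepsilon)^2=O(1),\\ \Delta(t)=o(1)&\iff\varepsilon R(\varepsilon)^2=o(1).\end{aligned}$$
*All of these hold if $\varphi$ is bounded below on $C$.*

*Proof* Monotonicity of $\partial F$ gives $\varepsilon\|x-p_\varepsilon\|^2\le\langle s+\varepsilon x,x-p_\varepsilon\rangle$. The choice $x=p_{\varepsilon'}$, $s=-\varepsilon'p_{\varepsilon'}$ gives the rest of (a).

Write $R=R(\varepsilon)$. By the definition of $p_\varepsilon$,
$$m(t)+\tfrac\varepsilon2t^2\ge\varphi(p_\varepsilon)+\tfrac\varepsilon2R^2\qquad(t\ge\operatorname{dist}(0,C)).$$
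The choice $t=R$ gives (b).

If (1) is solvable, all statements in (c) hold trivially. Otherwise $R(\varepsilon)\to\infty$ and takes every large value. The choices $t=2R$ and $t=R/2$ give
$$\Delta(R)\le\tfrac32\varepsilon R^2,\qquad\Delta(R/2)\ge\tfrac38\varepsilon R^2,$$
and the equivalences follow. Finally, if $\varphi$ is bounded below on $C$, then $m(t)$ converges, so $\Delta(t)\to0$. □

Condition (C1) gives $\sum\alpha_n=\infty$ and $\alpha_{n+1}\le\alpha_n\le(1+K)\alpha_{n+1}$. As $R$ is monotone, it is enough to test the conditions in Lemma 4(c) along $\varepsilon=\alpha_n$.

## 3 Main results

An index $i$ marks the objects of Section 2 for the $i$th problem. Put
$$W_n=\alpha_nf(y_n)+(1-\alpha_n)T_n^1x_n,\qquad r_n^1=P_{C_1}W_n-x_n,$$
$$d_n^1=d_{\lambda_n^1}(x_n),\qquad\bar x_n=x_n+d_n^1,\qquad h_n^1=(1-\alpha_n)h_{\lambda_n^1}.$$
Define $r_n^2,d_n^2,\bar y_n,h_n^2$ in the same way, and let
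$$B_n=1+R_1(\alpha_n)+R_2(\alpha_n).$$
The sequence $\{B_n\}$ is nondecreasing. The letters $M$ and $c$ denote positive constants that may change from line to line. They may depend on the data, but not on the indices or on the quantities $\tau$ and $z$ in Step 3 below.

**Theorem 1** *Let $\{x_n\}$, $\{y_n\}$ be generated by (3), where $ab<1$ and (C1)–(C3) hold. Let $\varphi_1$ be bounded below on $C_1$. Then $\varphi_1(x_n)\to\inf_{C_1}\varphi_1$ in each of the following cases:*

(i) $\Delta_2(t)=o(1)$;

(ii) *$\Delta_2(t)=O(1)$ and $\dim H_1<\infty$;*

(iii) *$\Delta_2(t)=o(t)$ and $\dim H_1=1$.*

*If $\Delta_2(t)=O(1)$, then $\{\varphi_1(x_n)\}$ is bounded in every dimension.*

*Proof* Put $|(x,y)|=\sqrt b\|x\|+\sqrt a\|y\|$ and $q=\sqrt{ab}<1$.

**Step 1.** We first show that, for arbitrary problems,
$$\|x_n\|+\|y_n\|\le MB_n.\tag{7}$$

Fix $n$, and let $p=p^1_{\alpha_n}$ and $p'=p^2_{\alpha_n}$. For $k<n$, Lemma 3(b) gives $\|T_k^1p-p\|\le2\alpha_n\|p\|\le2\alpha_kB_n$. Hence
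$$\|x_{k+1}-p\|\le(1-\mu_k\alpha_k)\|x_k-p\|+\mu_k\alpha_k\big(a\|y_k-p'\|+MB_n\big).$$
Together with the analogous inequality for $y_{k+1}$, this shows that $E_k=|(x_k-p,y_k-p')|$ satisfies
$$E_{k+1}\le(1-(1-q)\mu_k\alpha_k)E_k+\mu_k\alpha_kMB_n.$$
By induction, $E_n\le\max\{E_1,MB_n/(1-q)\}$, which proves (7).

In particular, $\|W_n-T_n^1x_n\|\le M\alpha_nB_n$. Lemma 3(d) and symmetry now give
$$\|d_n^i\|\le\|r_n^i\|+M\alpha_nB_n.\tag{8}$$

**Step 2.** Next we estimate $r_n=(r_n^1,r_n^2)$. We have $x_{n+1}-x_n=\mu_nr_n^1$ and
$$r_{n+1}^1=P_{C_1}W_{n+1}-P_{C_1}W_n+(1-\mu_n)r_n^1,$$
where
$$\begin{aligned}W_{n+1}-W_n={}&\alpha_{n+1}\big(f(y_{n+1})-f(y_n)\big)+(1-\alpha_{n+1})\big(T_{n+1}^1x_{n+1}-T_{n+1}^1x_n\big)\\&+(1-\alpha_{n+1})\big(T_{n+1}^1x_n-T_n^1x_n\big)+(\alpha_{n+1}-\alpha_n)\big(f(y_n)-T_n^1x_n\big).\end{aligned}$$
Let $v_n=\sum_i|\lambda_{n+1}^i-\lambda_n^i|$, and note that $\alpha_n-\alpha_{n+1}=K_n\alpha_n\alpha_{n+1}$. By Lemma 3(c), (7) and (8),
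$$\|r_{n+1}^1\|\le(1-\mu_n\alpha_{n+1}+Mv_n)\|r_n^1\|+\mu_n\alpha_{n+1}a\|r_n^2\|+M(K_n\alpha_{n+1}+v_n)\alpha_nB_n.$$
Combining this with its counterpart for $r_{n+1}^2$ gives, with $c_0=\theta(1-q)$,
$$|r_{n+1}|\le(1-c_0\alpha_{n+1}+Mv_n)|r_n|+M(K_n\alpha_{n+1}+v_n)\alpha_nB_n.\tag{9}$$
By Lemma 2 and (8),
$$\alpha_nB_n\to0\quad\Longrightarrow\quad d_n^1\to0.\tag{10}$$

Suppose now that $\alpha_nB_n^2$ is bounded. Choose $\gamma\in(0,\frac12]$ such that $\gamma(1+K)K_n\le c_0/2$ for large $n$. Then
$$(\alpha_n/\alpha_{n+1})^\gamma\le1+\gamma K_n\alpha_n\le1+c_0\alpha_{n+1}/2.$$
By (9), the numbers $e_n=\alpha_n^{-\gamma}|r_n|$ eventually satisfy
$$e_{n+1}\le(1-c_0\alpha_{n+1}/2+Mv_n)e_n+M(K_n\alpha_{n+1}+v_n).$$
Lemma 2 gives $\limsup e_n\le M\limsup K_n$. Hence
$$\|d_n^i\|\le M\alpha_n^\gamma,\qquad\|W_n-x_n\|\le M\alpha_n^\gamma.\tag{11}$$
If $K_n\to0$, we may take $\gamma=\frac12$, and we obtain
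$$|r_n|=o(\sqrt{\alpha_n}).\tag{12}$$

**Step 3.** We now bound the objective value at the last iterate, still assuming that $\alpha_nB_n^2$ is bounded. In this step and the next, we omit the index of the first problem.

Let $0<\tau\le1/(4K)$, $N=\lceil\tau/\alpha_n\rceil$ and $j=n-N$. We claim that, for all $n\ge n_0(\tau)$ and all $z\in C$,
$$\varphi(\bar x_n)\le\varphi(z)+M\Big(\frac{\alpha_n}\tau\|x_j-z\|^2+\tau\Big).\tag{13}$$

By (C1), for large $n$ we have $j\ge n/2$, and $\alpha_k\le2\alpha_n$ for $j\le k\le n$. Expanding $\|W_k-z\|^2$ and using Lemma 3(a), we get, for every $k$ and every $z\in C$,
$$\begin{aligned}\|P_CW_k-z\|^2\le{}&\|x_k-z\|^2+2\alpha_k\langle f(y_k)-x_k,x_k-z\rangle\\&-2h_k\big(\varphi(\bar x_k)-\varphi(z)\big)+\|W_k-x_k\|^2.\end{aligned}\tag{14}$$

Put $\eta=\theta^2(1-\alpha_1)$, so that $\eta\le\mu_kh_k\le2$. For $j\le k\le n$, let
$$\Gamma_k=\frac\eta2(n-k+1),\qquad V_k=\min_{z\in C}\Big\{\varphi(z)+\frac{\|x_k-z\|^2}{2\Gamma_k}\Big\}.$$
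Let $z_k$ attain this minimum, and put $D_k=\|x_k-z_k\|$. Testing the minimum at $\bar x_k$ gives
$$\varphi(\bar x_k)-\varphi(z_k)\ge\frac{D_k^2-\|d_k\|^2}{2\Gamma_k}.$$
For $j\le k<n$, convexity of $\|\cdot\|^2$, (14), (7) and (11) yield
$$\begin{aligned}\|x_{k+1}-z_k\|^2&\le\Big(1-\frac\eta{\Gamma_k}\Big)D_k^2+M\sqrt{\alpha_n}\,D_k+M\alpha_n^{2\gamma}\\&\le\Big(1-\frac\eta{2\Gamma_k}\Big)D_k^2+M\alpha_n\Gamma_k+M\alpha_n^{2\gamma}.\end{aligned}$$
Here $1-\eta/(2\Gamma_k)=\Gamma_{k+1}/\Gamma_k\ge\frac12$. Testing $V_{k+1}$ at $z_k$ therefore gives
$$V_{k+1}\le V_k+M\alpha_n+\frac{M\alpha_n^{2\gamma}}{n-k}.$$
Summing over $k$, we obtain for large $n$
$$V_n\le V_j+MN\alpha_n+M\alpha_n^{2\gamma}(1+\log N)\le V_j+M\tau.$$
Also $V_j\le\varphi(z)+\alpha_n\|x_j-z\|^2/(\eta\tau)$. Since $2\Gamma_n=\eta$, Lemma 3(a) gives
$$\varphi(\bar x_n)\le\varphi(z_n)+\|d_n\|D_n/\theta\le V_n+M\|d_n\|^2.$$
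These three inequalities and (11) prove (13).

To pass from $\bar x_n$ to $x_n$ we need a bound on the gradient. By (6) and the optimality of $p_\varepsilon$,
$$\tfrac12\|\nabla\varphi(x)-\nabla\varphi(p_\varepsilon)\|^2\le\varphi(x)-\varphi(p_\varepsilon)+\varepsilon\|p_\varepsilon\|\|x\|\qquad(x\in C).$$
The right side is at most $M$ in two situations:

- when $x=\bar x_n$ and $\varepsilon=\alpha_n$, by (7) and by (13) with $z=p_{\alpha_n}$ and $\tau=1/(4K)$;
- when $x=p_{\varepsilon'}$ and $\varepsilon/2\le\varepsilon'\le\varepsilon\le1$, since $\varphi(p_{\varepsilon'})\le\varphi(p_\varepsilon)$ by Lemma 4(b), and $\varepsilon'R(\varepsilon')^2$ is bounded.

Halving $\varepsilon$ repeatedly, we get $\|\nabla\varphi(\bar x_n)\|\le M(1+\log(1/\alpha_n))$. By (6) and (11),
$$\varphi(x_n)\le\varphi(\bar x_n)+\|\nabla\varphi(\bar x_n)\|\|d_n\|+\tfrac12\|d_n\|^2=\varphi(\bar x_n)+o(1).\tag{15}$$

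**Step 4.** Finally, we treat the three cases. Fix $z_0\in C$. It suffices to prove $\limsup\varphi(x_n)\le\varphi(z_0)$.

If $\Delta_2(t)=O(1)$, then $\alpha_nB_n^2$ is bounded by Lemma 4(c). Then (7), (13) and (15) show that $\{\varphi(x_n)\}$ is bounded, which is the last assertion of the theorem.

In case (i), $\alpha_nB_n^2\to0$. So (7), (13) and (15) give $\limsup\varphi(x_n)\le\varphi(z_0)+M\tau$. Let $\tau\to0$.

In case (ii), fix $\tau$ and take a subsequence along which $\varphi(x_n)$ tends to its upper limit. By (7) and compactness, we may assume that $\sqrt{\alpha_n}\,x_j\to e$ along it. For $t\ge0$,
$$z_0+te=\lim\big[(1-t\sqrt{\alpha_n})z_0+t\sqrt{\alpha_n}\,x_j\big].$$
Since $\varphi(x_j)$ is bounded, convexity gives $z_0+te\in C$ and $\varphi(z_0+te)\le\varphi(z_0)$. Apply (13) with $z=z_0+e/\sqrt{\alpha_n}$, for which $\alpha_n\|x_j-z\|^2\to0$. With (15), we again get $\limsup\varphi(x_n)\le\varphi(z_0)+M\tau$, and we let $\tau\to0$.

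In case (iii), take $H_1=\mathbb R$. By Lemma 4(c), (10) and Lemma 3(b), we have $d_n\to0$, and there are $s_n\in\partial F(\bar x_n)$ with $s_n\to0$. Let $\delta>0$, and suppose that infinitely many $\bar x_n$ lie in
$$S=\{x\in C:x\ge z_0,\ \varphi(x)\ge\varphi(z_0)+\delta\}.$$
Then $\min S>z_0$, and for those $n$ convexity gives
$$s_n\ge\frac{\varphi(\bar x_n)-\varphi(z_0)}{\bar x_n-z_0}\ge\frac\delta{\min S-z_0},$$
a contradiction. The same argument works to the left of $z_0$, so $\limsup\varphi(\bar x_n)\le\varphi(z_0)$. Moreover, $\varphi'(\bar x_n)=s_n$ unless $\bar x_n$ is an endpoint of $C$. Thus $\varphi'(\bar x_n)$ is bounded, and (6) gives $\varphi(x_n)\le\varphi(\bar x_n)+o(1)$. □

The next theorem shows that *every* second problem that violates the relevant condition does harm, even to a solvable unconstrained first problem.

**Theorem 2** *Assume (C1)–(C3), let $a>0$, and let the second problem and the space $H_1$ satisfy one of the following:*

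(i) *$\dim H_1=\infty$ and $\Delta_2(t)$ does not tend to $0$;*

(ii) *$\dim H_1\ge2$ and $\Delta_2(t)$ is unbounded as $t\to\infty$;*

(iii) *$\dim H_1\ge1$ and $\Delta_2(t)/t$ does not tend to $0$.*

*Then there are an $a$-Lipschitz mapping $f$ and a convex function $\varphi_1\ge0$, with $1$-Lipschitz gradient and $\varphi_1(0)=0$, such that the following holds. If $C_1=H_1$, $g=0$ and $x_1=0$, then for every $y_1\in C_2$ the values $\varphi_1(x_n)$ do not tend to $0$. In case (ii) they are unbounded.*

*Proof* In each case the second problem is unsolvable, so $R_2(\alpha_j)\to\infty$. Since $g=0$, the sequence $\{y_n\}$ does not depend on the first problem.

**Step 1.** We first show that $y_k$ stays far from the origin for long stretches. Put $\tau=1/(8K)$. We claim that there is $\delta>0$ with the following property. For every large $j$, writing $\beta=\alpha_j$, there is a block $I_j$ of consecutive integers $k\ge j$ such that
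$$\frac\tau{4\beta}\le\#I_j\le\frac1\beta,\qquad\frac\beta2\le\alpha_k\le\beta\ \text{ and }\ \|y_k\|\ge\delta R_2(\beta)\quad(k\in I_j).\tag{16}$$

We omit the index of the second problem. Let $\hat y$ be the fixed point of the contraction $y\mapsto P_C((1-\beta)T_jy)$. By Lemma 3(d),
$$\|d_{\lambda_j}(\hat y)\|\le\beta\|T_j\hat y\|\le\beta(\|\hat y\|+M).$$
Lemmas 3(b) and 4(a), applied at $G_{\lambda_j}\hat y$, give $R(\beta)\le M(1+\|\hat y\|)$. For large $j$ it follows that $\|\hat y\|\ge cR(\beta)$ and $\|T_j\hat y\|\le2\|\hat y\|$.

Let $J=\{j,\dots,j+\lfloor\tau/\beta\rfloor\}$. For $k\in J$, (C1) gives $0\le\beta-\alpha_k\le\alpha_k/8$. Since $\{\lambda_n\}$ converges, Lemma 3(c) gives $\|T_k\hat y-T_j\hat y\|\le\alpha_k\|\hat y\|/4$ when $j$ is large. Therefore
$$\|(1-\alpha_k)T_ky_k-(1-\beta)T_j\hat y\|\le(1-\alpha_k)\|y_k-\hat y\|+\tfrac12\alpha_k\|\hat y\|.$$
Thus $E_k=\|y_k-\hat y\|-\frac12\|\hat y\|$ satisfies $E_{k+1}\le(1-\mu_k\alpha_k)E_k$ for $k\in J$.

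Choose $\delta_0\in(0,\frac12)$ with $\log\frac{1+2\delta_0}{1-2\delta_0}\le\theta\tau/6$. If $k<l$ lie in $J$ and $\|y_k\|,\|y_l\|\le\delta_0\|\hat y\|$, then
$$(\tfrac12-\delta_0)\|\hat y\|\le E_l\le e^{-\theta\beta(l-k)/2}(\tfrac12+\delta_0)\|\hat y\|.$$
Hence $l-k\le\tau/(3\beta)$. All indices of $J$ with $\|y_k\|\le\delta_0\|\hat y\|$ therefore lie in one interval of length at most $\tau/(3\beta)$. The longer of the two remaining parts of $J$ satisfies (16).

**Step 2.** We next prepare the constructions. We work in $\mathbb R$, $\mathbb R^2$ or $\ell^2$, regarded as a closed subspace of $H_1$, and extend $\varphi_1$ by composing it with the orthogonal projection. The iterates stay in that subspace, and (3) reads
$$x_{k+1}=(1-\mu_k\alpha_k)x_k+\mu_k\alpha_kf(y_k)-\eta_k\nabla\varphi_1(x_k),\qquad0<\eta_k\le2\mu_k(1-\alpha_k).\tag{17}$$
We will use the following elementary fact.

(∗) Let $w\ge0$ and let $\beta$ be small. Suppose that $\xi_{k+1}\ge(1-M\beta)\xi_k+\beta w$ for $N$ consecutive indices, where $c/\beta\le N\le1/\beta$, and that the initial value is nonnegative. Then the final value is at least $N\beta(1-M\beta)^Nw\ge c'w$, where $c'>0$ depends only on $c$ and $M$.

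**Step 3: case (iii).** On $\mathbb R$, take $\varphi_1(x)=x^2/2$ and $f(y)=a\|y\|$. If $x_k\to0$, then (17) gives $\alpha_k\|y_k\|\to0$. By (16), $\alpha_jR_2(\alpha_j)\to0$, which contradicts Lemma 4(c).

**Step 4: case (i).** For $x=(\xi^{(l)})_{l\ge1}\in\ell^2$, take
$$\varphi_1(x)=\frac12\sum_{l\ge1}4^{-l}(\xi^{(l)})^2,\qquad f(y)=a\big(\min\{2^l,(\|y\|-2^l)_+\}\big)_{l\ge1}.$$
The mapping $f$ is $a$-Lipschitz because the intervals $[2^l,2^{l+1}]$ do not overlap. Since $\mu_k\alpha_k+4^{-l}\eta_k\le1$, all coordinates of $x_k$ remain nonnegative.

By Lemma 4(c), there is $\omega>0$ such that $R_2(\alpha_j)\ge\omega/\sqrt{\alpha_j}$ for infinitely many $j$. For such a large $j$, put $\beta=\alpha_j$ and choose $l$ with $2^{l+1}\le\delta\omega/\sqrt\beta<2^{l+2}$. Then $4^{-l}\le M\beta$, and the $l$th coordinate of $f(y_k)$ equals $a2^l$ for $k\in I_j$. Hence
$$\xi_{k+1}^{(l)}\ge(1-M\beta)\xi_k^{(l)}+\tfrac12\theta a\beta2^l\qquad(k\in I_j).$$
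By (∗), $\xi_n^{(l)}\ge c2^l$ at the index $n$ that follows $I_j$. Thus $\varphi_1(x_n)\ge c^2/2$ for infinitely many $n$.

**Step 5: case (ii).** By Lemma 4(c), we can choose $j_1<j_2<\cdots$ such that $\beta_l=\alpha_{j_l}$ and $t_l=R_2(\beta_l)$ satisfy
$$\beta_lt_l^2\ge8^l,\qquad t_1\ge16,\qquad t_{l+1}\ge8t_l.$$
Put $\varepsilon_l=4^l/t_l$. Then $\varepsilon_{l+1}\le\varepsilon_l/2$, $\sum\varepsilon_l\le\frac12$ and $\varepsilon_l\le2^{-l}\beta_lt_l$. Let $\chi(t)=\int_0^t\min\{1,s_+\}\,ds$, and note that $\chi(t)\ge t-\frac12$. On $\mathbb R^2$, take
$$\varphi_1(\xi,\zeta)=\sum_{l\ge1}\varepsilon_l\,\chi(\zeta-2^{-l}\xi),\qquad f(y)=\frac a{\sqrt2}\|y\|\,(1,1).$$
The function $\varphi_1$ is convex with $1$-Lipschitz gradient, and $\partial_\xi\varphi_1\le0$. For $\xi,\zeta\ge0$ we also have $\partial_\zeta\varphi_1\le\zeta/2$. By (17) and induction, both coordinates of $x_k=(\xi_k,\zeta_k)$ are nonnegative.

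Let $l$ be large, and let $I'$ be the second half of $I_{j_l}$. On $I_{j_l}$ we have $\xi_{k+1}\ge(1-\beta_l)\xi_k+c\beta_lt_l$. Also $R_1=0$, and $R_2(\alpha_k)\le2t_l$ by Lemma 4(a). So (∗) and (7) give
$$ct_l\le\xi_k\le Mt_l\qquad(k\in I').\tag{18}$$

Suppose that $\zeta_k\le2^{1-l}\xi_k$ for all $k\in I'$. Then the first $l-1$ terms of $\partial_\zeta\varphi_1(x_k)$ vanish, and so $\partial_\zeta\varphi_1(x_k)\le2\varepsilon_l\le2^{1-l}\beta_lt_l$. By (17),
$$\zeta_{k+1}\ge(1-\beta_l)\zeta_k+(c-2^{2-l})\beta_lt_l\qquad(k\in I').$$
By (∗), $\zeta_k\ge ct_l$ at the last index of $I'$. For large $l$ this contradicts $\zeta_k\le2^{1-l}Mt_l$.

Hence $\zeta_k>2^{1-l}\xi_k$ for some $k\in I'$. For this $k$, (18) gives
$$\varphi_1(x_k)\ge\varepsilon_l\,\chi(2^{-l}\xi_k)\ge\varepsilon_l\big(c2^{-l}t_l-\tfrac12\big)\ge c2^l-1.$$
Letting $l\to\infty$ completes the proof. □

Theorems 1 and 2 together answer the question of the introduction.

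**Corollary 1** *Fix parameters satisfying (C1)–(C3), a second problem, and a space $H_1\ne\{0\}$. The following are equivalent.*

(a) *The sequence $\{x_n\}$ is minimizing for every first problem in $H_1$ that is bounded below, all couplings with $ab<1$, and all starting points.*

(b) *The same holds for every solvable unconstrained first problem in $H_1$ and all contractions $f,g$.*

(c) *$\Delta_2(t)=o(t)$ if $\dim H_1=1$; $\Delta_2(t)=O(1)$ if $2\le\dim H_1<\infty$; and $\Delta_2(t)=o(1)$ if $\dim H_1=\infty$.*

Theorem 1 applies directly when $H_1=H_2$ and $C_1=C_2$, as in [4]. The counterexamples of Theorem 2 lie within that setting when $C_2=H_2=H_1$.

We now measure the error in the borderline case $\Delta_2(t)=O(1)$. Put
$$\kappa=\limsup_{\varepsilon\to0}\varepsilon R_2(\varepsilon)^2,\qquad h_i=\lim_nh_n^i.$$
The additional hypothesis $K_n\to0$ below is the condition of Lions [13]. It holds for $\alpha_n=cn^{-p}$ with $0<p<1$.

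**Theorem 3** *Assume $ab<1$, (C1)–(C3), $K_n\to0$ and $\kappa<\infty$. Let $\varphi_1$ be bounded below on $C_1$. Then*
$$\limsup_{n\to\infty}\varphi_1(x_n)-\inf_{C_1}\varphi_1\le\frac{a^2h_2\kappa}{4h_1(1-ab)}.\tag{19}$$
*If $g=0$, the factor $1-ab$ can be omitted. The resulting bound is exact when $\dim H_1=\infty$: for every such second problem, every $y_1$ and every $a>0$, equality holds for some solvable unconstrained first problem and some $a$-Lipschitz $f$.*

*Proof* The sequences $X_n=\sqrt{\alpha_n}\|x_n\|$ and $Y_n=\sqrt{\alpha_n}\|y_n\|$ are bounded by (7). Insert $P_{C_1}W_n=x_n+r_n^1$ in (14), and use (11) and (12). For any points $z_n\in C_1$ with $\|z_n\|=O(\alpha_n^{-1/2})$, we obtain
$$h_n^1\big(\varphi_1(\bar x_n)-\varphi_1(z_n)\big)\le\alpha_n\langle f(y_n)-x_n,x_n-z_n\rangle+o(1).\tag{20}$$
The same inequality holds for the second problem. Apply it there with $z_n=p^2_{\varepsilon_n}$, where $\varepsilon_n=\alpha_n/h_n^2$. Since $-\varepsilon_nz_n\in\partial F_2(z_n)$, its left side is at least $-\alpha_n\langle z_n,y_n-z_n\rangle+o(1)$. Hence
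$$\alpha_n\|y_n-z_n\|^2\le\alpha_n\langle g(x_n),y_n-z_n\rangle+o(1),$$
and so
$$\sqrt{\alpha_n}\|y_n-z_n\|\le bX_n+o(1).\tag{21}$$
As $\varepsilon_{n+1}/\varepsilon_n\to1$ and $R_2$ is monotone, we have $\limsup\alpha_n\|z_n\|^2=h_2\kappa$. Thus $Y_n\le bX_n+\sqrt{h_2\kappa}+o(1)$.

For fixed $z\in C_1$, inequality (20) now gives
$$\begin{aligned}h_n^1\big(\varphi_1(\bar x_n)-\varphi_1(z)\big)&\le aX_nY_n-X_n^2+o(1)\\&\le a\sqrt{h_2\kappa}\,X_n-(1-ab)X_n^2+o(1)\\&\le\frac{a^2h_2\kappa}{4(1-ab)}+o(1).\end{aligned}$$
Together with (15), this proves (19). If $g=0$, we may let $b\to0$.

For exactness, we may assume $g=0$ and $\kappa>0$. The sequence $\{y_n\}$ does not depend on the first problem, and (21) with $b\to0$ gives $\limsup Y_n^2=h_2\kappa$. Choose indices $n_l\to\infty$ such that, with $t_l=\|y_{n_l}\|$ and $t_0=0$, the numbers $t_l$ increase and
$$\alpha_{n_l}t_l^2\to h_2\kappa,\qquad t_{l-1}/t_l\to0,\qquad w_l:=\frac{a\alpha_{n_l}t_l}{2h_1}\le1.$$
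On $\ell^2\subset H_1$, with $\chi$ as above, take
$$\varphi_1(x)=\sum_{l\ge1}w_l\,\chi(\xi^{(l)}),\qquad f(y)=a\big(\min\{t_l-t_{l-1},(\|y\|-t_{l-1})_+\}\big)_{l\ge1}.$$
Then $\min\varphi_1=0$, the gradient of $\varphi_1$ is $1$-Lipschitz, and $f$ is $a$-Lipschitz. By (12),
$$r_n^1=\alpha_n(f(y_n)-x_n)-h_n^1\nabla\varphi_1(x_n)=o(\sqrt{\alpha_n}).$$
Since $\chi'\le1$, the $l$th coordinate of this relation at $n=n_l$ gives
$$\xi_{n_l}^{(l)}\ge a(t_l-t_{l-1})-\frac{h_{n_l}^1w_l}{\alpha_{n_l}}-o(t_l)=\Big(\frac a2-o(1)\Big)t_l.$$
Therefore $\varphi_1(x_{n_l})\ge w_l\big(\xi_{n_l}^{(l)}-\frac12\big)\ge a^2h_2\kappa/(4h_1)-o(1)$. □

**Corollary 2** *Assume $ab<1$ and (C1)–(C3). If both objectives are bounded below on their constraint sets, then both sequences in (3) are minimizing. In particular, if $\varphi$ is bounded below on $C$ and $f:H\to H$ is a contraction, then the viscosity iteration*
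$$x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_nf(x_n)+(1-\alpha_n)T_{\lambda_n}x_n\big)$$
*is minimizing, whether or not (1) is solvable.*

*Proof* Apply Theorem 1(i) to each sequence, using Lemma 4(c). For the last statement, take two identical problems, equal steps, $g=f$ and $y_1=x_1$. □

**Remark 1** The conclusions concern objective values, and they cannot be strengthened to convergence of the iterates. For any unsolvable second problem, take $C_1=H_1=\mathbb R$, $\varphi_1=0$, $f(y)=a\|y\|$, $g=0$ and $x_1=0$. Then (16), (17) and (∗) show that $\{x_n\}$ is unbounded.

**Remark 2** If (C1) is weakened to (4), every unsolvable second problem is harmful for some weights. Use the data of Step 3 in the proof of Theorem 2, with constant steps and $\mu_n=\frac12$. While $\alpha_n=0$, the second sequence follows the nonexpansive mapping $\frac12(I+P_{C_2}T^2)$. This mapping has no fixed point, by Lemma 3(b) and (d), so its orbits are unbounded [14].

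For $l=1,2,\dots$, keep $\alpha_n=0$ until $\|y_n\|\ge2^l$, and then use $\alpha_n=2^{-l}$ for $2^l$ steps. These weights satisfy (4), but $\alpha_n\|y_n\|\ge1$ infinitely often. By (17), $x_n$ does not tend to $0$.

## 4 Application

Let $C\subset H$ and $Q\subset H'$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H\to H'$ be bounded and linear. The split feasibility problem of Censor and Elfving [15] asks for $x\in C$ with $Ax\in Q$. In [4], two such problems are intermixed and both are assumed consistent. The next result requires neither consistency nor the existence of least-squares solutions.

**Theorem 4** *Let $A_1,A_2:H\to H'$ be nonzero bounded linear operators, and let $v_i$ be the element of least norm in $\overline{A_i(C)-Q}$. Run (3) with $C_1=C_2=C$ and*
$$\varphi_i(x)=\frac{\|(I-P_Q)A_ix\|^2}{2\|A_i\|^2},$$
*where $ab<1$ and (C1)–(C3) hold. Then, in norm,*
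$$(I-P_Q)A_1x_n\to v_1,\qquad(I-P_Q)A_2y_n\to v_2.$$
*In particular, if the first problem is consistent, then $\operatorname{dist}(A_1x_n,Q)\to0$ whatever the second problem is.*

*Proof* Each $\varphi_i$ is convex and nonnegative, and its gradient $\|A_i\|^{-2}A_i^*(I-P_Q)A_i$ is $1$-Lipschitz. Put $u_n=(I-P_Q)A_1x_n\in A_1(C)-Q$. By Corollary 2,
$$\|u_n\|\to\inf_{x\in C}\operatorname{dist}(A_1x,Q)=\|v_1\|.$$
Since $v_1$ is the projection of $0$ onto a closed convex set containing $u_n$, we have $\|u_n-v_1\|^2\le\|u_n\|^2-\|v_1\|^2\to0$. The argument for $y_n$ is the same. □

## 5 Numerical examples

All values in this section are computed in closed form.

**Example 1** Let $H_i=C_i=\mathbb R$, $\varphi_1(x)=x^2/2$ and $\varphi_2(y)=-y$. Take $f(y)=y/2$, $g=0$, $\alpha_n=1/(n+1)$, $\mu_n=1$, $\lambda_n^i=2/3$ and $x_1=y_1=0$. Then $T_n^1x=0$ and $T_n^2y=y+1$, so (3) becomes
$$x_{n+1}=\frac{y_n}{2(n+1)},\qquad y_{n+1}=\frac n{n+1}(y_n+1).$$
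Hence $y_n=(n-1)/2$, and $x_n=(n-2)/(4n)$ for $n\ge2$. The first sequence converges to $1/4$, although the only minimizer of $\varphi_1$ is $0$.

**Table 1** The iterates in Example 1

| $n$ | 2 | 4 | 10 | 100 | 400 |
|---|---|---|---|---|---|
| $x_n$ | 0 | 0.125 | 0.2 | 0.245 | 0.24875 |
| $y_n$ | 0.5 | 1.5 | 4.5 | 49.5 | 199.5 |

**Example 2** Let $C_2=[1,\infty)$. Extend each objective in Table 2 to $y<1$ by its tangent line at $1$. All five problems are unsolvable. The entry "yes" means that statement (a) of Corollary 1 holds.

**Table 2** Is the first sequence always minimizing?

| $\varphi_2(y)$ | $\Delta_2(t)$ | $\dim H_1=1$ | $2\le\dim H_1<\infty$ | $\dim H_1=\infty$ |
|---|---|---|---|---|
| $e^{-y}$ | $o(1)$ | yes | yes | yes |
| $-\frac12\log(1+\log y)$ | $o(1)$ | yes | yes | yes |
| $-\log y$ | $\log2$ | yes | yes | no |
| $-\sqrt y$ | $(\sqrt2-1)\sqrt t$ | yes | no | no |
| $-y$ | $t$ | no | no | no |

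For $\varphi_2(y)=-\log y$ we have $R_2(\varepsilon)=\varepsilon^{-1/2}$ when $\varepsilon\le1$, so $\kappa=1$. Take $\alpha_n=(n+1)^{-1/2}$, equal steps for the two problems, $a=\frac12$ and $g=0$. By Theorem 3, the worst asymptotic error in the first objective is exactly $1/16$ in $\ell^2$. By Theorem 1, it is $0$ in every $\mathbb R^d$.

## Conclusion

1. Under (C1)–(C3) and $ab<1$, Corollary 1 identifies the second problems that never prevent the first sequence from being minimizing. The criterion takes three forms, according to the dimension of the first space.
2. For $K_n\to0$ and $g=0$, Theorem 3 gives the exact worst-case error in infinite dimensions. For two-way coupling, we do not claim that the constant in (19) is optimal.
3. Under (C1)–(C3) and $ab<1$, two intermixed split feasibility iterations always reach their optimal residuals, consistent or not.
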